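\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\T}{T^\epsilon_k}

\begin{document}

\title{Exact equipartition, stationary sources and Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an attacker who tests the words of a source's typical set one at a time. For i.i.d.\ sources it is known that, edge cases aside, treating these words as equally likely overstates the expected Guesswork by an exponential factor. We ask which stationary ergodic sources on finite alphabets make the approximation asymptotically exact, and how accurate it can be at a given specific entropy $H$. We prove that it is exact if and only if $e^H$ is an integer $n$, each letter is uniform on $n$ possibilities both given the past and given the future, and past and future have finite mutual information. For every $H>0$, the infimum over such sources of the limiting upper relative error is within a factor $12$ of $\sup_{j\ge1}e^{-jH}\mathrm{dist}(e^{jH},\Z)$. At $H=\log n+\eta$, with $n\ge2$ fixed and $\eta\to0$, it is asymptotic to $2|\eta|\log_n(1/|\eta|)$. Both estimates also hold for the infimum over invertible stationary recodings of any i.i.d.\ source of entropy $H$.
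\end{abstract}

\section{Introduction}

Consider a secret word that must be found by trial and error. The Asymptotic Equipartition Property (AEP) \cite{Cover} suggests estimating the effort required by regarding the word as uniform on the typical set of its source. Christiansen, Duffy, Calmon and M\'edard \cite{CDCM} showed that for i.i.d.\ letters this estimate is, edge cases aside, too large by a factor exponential in the word length.

A designer is not confined to i.i.d.\ letters, and may recode a source reversibly into one with memory. It is therefore natural to ask for which sources the estimate is right, meaning that its ratio to the true expected Guesswork tends to one, and how close to right it can be made at a prescribed entropy. These questions do not appear to have been posed.

We treat them for all stationary ergodic sources on finite alphabets, with no Markov or mixing assumption. We characterize the sources for which the estimate is right, and find that their specific entropy $H$ must be the logarithm of an integer. At every other $H>0$ there is an error that no amount of memory removes. We determine it to within an absolute constant factor, and find its sharp asymptotic form as $e^H$ approaches an integer $n\ge2$.

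\section{The typical set and the Guesswork deficit}

Throughout, a \emph{source} is a stationary ergodic process $\{X_i\}_{i\in\Z}$ on a finite alphabet $\A$. Its words are $W_k=X_1^k$, and $p(w):=P(W_k=w)$ for $w\in\A^k$. A word is \emph{possible} if $p(w)>0$, and $\cL_k$ is the set of possible words of length $k$. Logarithms are natural unless a base is shown. With $H_k$ the Shannon entropy of $W_k$, the increments $H_{k+1}-H_k$ decrease to the specific entropy $H$. The excess entropy
\begin{align*}
\cE:=\lim_{k\to\infty}(H_k-kH)\in[0,\infty]
\end{align*}
equals the mutual information between $X_{-\infty}^0$ and $X_1^\infty$, e.g.\ \cite{CF}.

For $\epsilon>0$, the typical set
\begin{align*}
\T:=\left\{w\in\A^k: e^{-k(H+\epsilon)}\le p(w)\le e^{-k(H-\epsilon)}\right\}
\end{align*}
satisfies $p(\T)\to1$ by the AEP. As in \cite{CDCM}, let $W_k^\epsilon$ be $W_k$ conditioned to lie in $\T$, and let $U_k^\epsilon$ be uniform on $\T$. The Guesswork $G(W)$ of a random word $W$ is its position when its possible values are listed from most to least likely \cite{Massey}. We call
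\begin{align*}
\Delta^\epsilon:=\limsup_{k\to\infty}
\left(1-\frac{E(G(W_k^\epsilon))}{E(G(U_k^\epsilon))}\right)\in[0,1]
\end{align*}
the \emph{deficit} of the source. Let $\Delta^*(H)$ be its infimum over all $\epsilon>0$ and all sources of specific entropy $H$, on any finite alphabet.

Much of the theory of Guesswork concerns exponents. The growth rates of its moments were related to R\'enyi entropy in \cite{Arikan,MS,PS,HS}, and a large deviation principle was proved in \cite{CD}. On that basis \cite{CDCM} compared $W_k^\epsilon$ with $U_k^\epsilon$ for i.i.d.\ sources, and the exponential gap found there gives $\Delta^\epsilon=1$. The i.i.d.\ analysis has since been refined using tilted typical sets \cite{BCCDM} and extended to explicit tail exponents with side information \cite{GMT}. Equality of exponents, however, does not determine the deficit.

Two other lines of work are closer to our question. The first concerns whether compressed data is uniform. Han \cite{Han} showed that it is, in normalized divergence, for sources with the strong converse property. Hayashi \cite[Theorem 4]{Hayashi} showed that the error probability of a fixed-length code, plus the total variation distance of its output from uniform, is at least
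\begin{align}
\label{eq:hayashi}
\min_{\emptyset\ne S\subset\A^k}\TV(p,u_S),
\qquad\text{where } \TV(p,u):=\frac12\sum_w|p(w)-u(w)|
\end{align}
and $u_S$ is uniform on $S$. He also showed that \eqref{eq:hayashi} tends to one for non-uniform i.i.d.\ sources. The second line concerns sources whose possible words are equally likely up to a constant factor. These include Parry's Markov chains \cite{Parry}, and are related to balance conditions on the set of allowed words in \cite{BG,HK}. Such a bound keeps the deficit below one, but does not say when it vanishes or how small it can be.

\section{Statement of main results}

All proofs are in the Appendix.

\begin{theorem}
\label{thm:exact}
For a source, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Delta^\epsilon=0$ for some $\epsilon>0$.
\item[(ii)] The distance \eqref{eq:hayashi} tends to zero as $k\to\infty$.
\item[(iii)] $H=\log n$ for an integer $n\ge1$ and $\cE<\infty$. Almost surely, the law of $X_0$ given $X_{-\infty}^{-1}$ and the law of $X_0$ given $X_1^\infty$ are each uniform on a set of $n$ letters.
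\item[(iv)] $H=\log n$ for an integer $n\ge1$ and $|\cL_k|=O(n^k)$. Every possible word has at least $n$ possible one-letter extensions to the right, and at least $n$ to the left.
\end{enumerate}
If they hold, then $|\cL_k|\sim e^{\cE}n^k$. Moreover, for every $\epsilon>0$, $\Delta^\epsilon=0$ and $\T=\cL_k$ for all $k\ge\cE/\epsilon$.
\end{theorem}

For these sources with $n\ge2$, it follows that $E(G(W_k))\sim\frac12e^{\cE}n^k$. By (ii) and Hayashi's inequality, they are also precisely the sources that have fixed-length codes with vanishing error probability and output that is asymptotically uniform in total variation.

To describe the other entropies, let $\|x\|$ be the distance from $x$ to the nearest integer and define
\begin{align*}
D(H):=\sup_{j\ge1}e^{-jH}\|e^{jH}\|,
\end{align*}
where $j$ ranges over the integers.

\begin{theorem}
\label{thm:order}
For every $H>0$,
\begin{align*}
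\frac1{12}D(H)\le\Delta^*(H)\le12\,D(H).
\end{align*}
For every source of specific entropy $H$, the limit superior of \eqref{eq:hayashi} is also at least $D(H)/12$.
\end{theorem}

Near an integer, the constant can be identified.

\begin{theorem}
\label{thm:sharp}
Fix an integer $n\ge2$. As $\eta\to0$ from either side,
\begin{align*}
\Delta^*(\log n+\eta)=(2+o(1))\,|\eta|\log_n\frac1{|\eta|}.
\end{align*}
\end{theorem}

Thus $\Delta^*$ has a cusp of infinite slope at each of $\log2,\log3,\ldots$. The lower bounds in Theorems \ref{thm:order} and \ref{thm:sharp} use no property of the typical set other than $p(\T)\to1$. They cannot be evaded by another choice of high-probability sets.

A \emph{recoding} of a source is an isomorphic source: its image under an almost surely invertible measurable map that commutes with the shift. Recoding preserves $H$. Combining our results with those of Berbee \cite{Berbee}, Friedman and Ornstein \cite{FO}, and Ornstein \cite{Ornstein} gives the following.

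\begin{corollary}
\label{cor:recode}
(a) A source has a recoding with zero deficit if and only if it is isomorphic to the product of a uniform i.i.d.\ source and a finite cyclic rotation, either of which may be trivial.

(b) Theorems \ref{thm:order} and \ref{thm:sharp} remain true if $\Delta^*(H)$ is replaced by the infimum of the deficit over the recodings of any one i.i.d.\ source of entropy $H$.
\end{corollary}

\section{Examples}

On a binary alphabet, Theorem \ref{thm:exact} leaves only the fair coin and the periodic sources. Three letters allow many more. Take fair bits and give the ones alternating signs, as in the bipolar line code. Then $H=\log2$, $|\cL_k|=2^{k+1}-1$ and (iv) holds, although the source is not Markov of any order. Condition (iv) still holds if the sign changes only when the gap between successive ones lies in a prescribed non-empty set of positive integers. This gives uncountably many ternary sources with zero deficit.

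Neither the finiteness of $\cE$ nor the second time direction can be dropped from (iii). A fair coin paired with an independent Sturmian source has uniform conditional laws in both directions, but $|\cL_k|=(k+1)2^k$. The Markov chain that moves uniformly by $0\to\{0,1\}$, $1\to\{0,2\}$, $2\to\{0,1\}$ has uniform forward laws and $\cE<\infty$, but the letter $2$ has only one predecessor. Both fail (iv).

The integrality obstruction concerns all large word lengths together. A source that alternates fair bits with blanks, with a random phase, has $e^H=\sqrt2$ and is uniform at every even length.

The upper bounds come from a family that combines the bipolar code with a variant of R\'enyi's expansions in a non-integer base \cite{Renyi}. Let $\beta=e^H\ge3/2$. Put $t_0=1$ and, for $i\ge1$,
\begin{align*}
d_i:=\lfloor\beta t_{i-1}-1/2\rfloor,\qquad
t_i:=\beta t_{i-1}-d_i\in[1/2,3/2).
\end{align*}
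Then $0\le d_i<Q:=\lceil3\beta/2\rceil$ and $d_1\ge1$. Let $K_1:=\{0,\ldots,d_1-1\}$, and let $K_i:=\{1,\ldots,d_i\}$ for $i\ge2$, which is empty if $d_i=0$. Consider the Markov chain on pairs $(a,i)$, with $a\in\Z/Q\Z$ and $i\ge0$, that has transitions
\begin{align}
\label{eq:chain}
(a,i)\to
\begin{cases}
(a,i+1)&\text{with probability } t_{i+1}/(\beta t_i),\\
(a+c,0)&\text{with probability } 1/(\beta t_i),\text{ for each } c\in K_{i+1}.
\end{cases}
\end{align}
In state $(a,i)$ it emits the letter $a$ if $i=0$, and a blank otherwise.

\begin{lemma}
\label{lem:example}
The chain \eqref{eq:chain} is irreducible, aperiodic and positive recurrent, and its stationary output is a source of specific entropy $\log\beta$. Let $I,I',J,J'$ be independent, each with law $P(I=i)=(1-1/\beta)\beta^{-i}$ for $i\ge0$, and let $s:=E|t_I-1|$. For every $\epsilon>0$,
\begin{align}
\label{eq:deficit}
\Delta^\epsilon=\frac{E|t_It_{I'}-t_Jt_{J'}|}{2(Et_I)^2}\le\frac{2s}{1-s}.
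\end{align}
For every integer $r\ge0$,
\begin{align}
\label{eq:s}
s\le\frac{r\|\beta\|}{\beta}+\frac12\beta^{-r-1}.
\end{align}
\end{lemma}

Take the Bernoulli$(8/10,2/10)$ source with $\epsilon=1/10$ studied in \cite{CDCM}, which has deficit one. Here $\beta=1.6493\ldots$ and $D(H)=0.2125\ldots$. Computing $t_1,\ldots,t_6$ and using $|t_i-1|\le1/2$ thereafter gives $s<0.151$. By the proof of Corollary \ref{cor:recode}, this source has a recoding with deficit below $0.36$. By Theorem \ref{thm:order}, it has none with deficit below $0.017$.

\section{Conclusion}

Among stationary ergodic sources on finite alphabets, the uniform approximation gives the correct asymptotic expected Guesswork exactly for those described in Theorem \ref{thm:exact}, all of which have an integer $e^H$. At other positive entropies the unavoidable error is set, up to a constant factor, by how far the powers of $e^H$ are from the integers. The exact value of $\Delta^*(H)$ when $e^H$ is not an integer remains open.

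\appendix

We begin with an elementary lemma. Part (a) identifies the relative error with the Gini coefficient, and part (b) is essentially an inequality of Pliam \cite{Pliam}.

\begin{lemma}
\label{lem:gini}
Let $W$ have law $q$ on a set $S$ of size $M$. Let $U,U'$ be independent with the uniform law $u$ on $S$, and put
\begin{align*}
\gamma:=\frac{M+1}{M}\left(1-\frac{E(G(W))}{E(G(U))}\right).
\end{align*}
\begin{enumerate}
\item[(a)] $\gamma=\frac12E|Mq(U)-Mq(U')|$.
\item[(b)] $\TV(q,u)\le\gamma\le2\,\TV(q,u)$.
\item[(c)] If $A,B\subset S$ and $u(A),u(B)\le\kappa\le1/2$, then
$(q(A)-u(A))+(u(B)-q(B))\le\gamma/(1-\kappa)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Order the probabilities as $q_1\ge\cdots\ge q_M$. As $E(G(U))=(M+1)/2$, we have $E(G(U))-E(G(W))=M\gamma/2$. Part (a) follows from
\begin{align*}
\sum_{i,l}|q_i-q_l|=2\sum_i(M+1-2i)q_i=2M\gamma.
\end{align*}

Let $\Gamma$ be the piecewise linear function on $[0,1]$ with $\Gamma(i/M)=q_1+\cdots+q_i-i/M$. It is concave, vanishes at $0$ and $1$, and has maximum $\TV(q,u)$. Summing tail probabilities gives $E(G(U))-E(G(W))=\sum_i\Gamma(i/M)$, so $\gamma=2\int_0^1\Gamma$. This and concavity prove (b).

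For (c), let $x=u(A)$ and $y=u(B)$. Then $\Gamma(x)\ge q(A)-u(A)$ and $\Gamma(1-y)\ge u(B)-q(B)$. The graph of $\Gamma$ lies above its linear interpolation at $0,x,1-y,1$, so
\begin{align*}
\gamma\ge(1-y)\Gamma(x)+(1-x)\Gamma(1-y)\ge(1-\kappa)\left(\Gamma(x)+\Gamma(1-y)\right).
\end{align*}
\end{IEEEproof}

For a sequence of non-empty sets $S_k\subset\A^k$, write $M_k:=|S_k|$, $u_k:=u_{S_k}$ and
\begin{align*}
\delta:=\limsup_{k\to\infty}\TV(p,u_k).
\end{align*}
When $S_k=\T$, let $q_k$ be the law of $W_k^\epsilon$ and let $\gamma_k$ be the corresponding quantity in Lemma \ref{lem:gini}. Then $\TV(p,q_k)\to0$, so $\Delta^\epsilon=0$ if and only if $\delta=0$. If also $H>0$, then $M_k\to\infty$ and
\begin{align}
\label{eq:delta}
\delta\le\limsup_{k\to\infty}\gamma_k=\Delta^\epsilon.
\end{align}

The next lemma uses stationarity to control the growth of $M_k$.

\begin{lemma}
\label{lem:growth}
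Let $\{S_k\}$ be any sequence with $\delta<1/8$. Fix $j\ge1$, let $b_k:=M_{k+j}/M_k$, and let $b^-$ and $b^+$ be the lower and upper limits of $b_k$. Then $k^{-1}\log M_k\to H$ and
\begin{align}
\label{eq:b}
(1-8\delta)\,b^+\le b^-\le e^{jH}\le b^+.
\end{align}
If $\delta=0$, then $M_kp(W_k)\to1$ in probability and $P(X_1^j\mid X_{-\infty}^0)=e^{-jH}$ almost surely.
\end{lemma}

\begin{IEEEproof}
For $x>0$ let $\phi(x):=1-\min(x,1/x)$. Then $\phi(1/x)=\phi(x)$, $\phi(xy)\le\phi(x)+\phi(y)$ and $\phi(x)\le|1-1/x|$. Every $w\in\cL_k$, whether or not it is in $S_k$, satisfies $p(w)\phi(M_kp(w))\le|p(w)-u_k(w)|$. With $Z_k:=M_kp(W_k)$, this gives
\begin{align}
\label{eq:phi}
E\phi(Z_k)\le2\delta+o(1).
\end{align}
By Markov's inequality, $P(1/2<Z_k<2)>1/2$ for large $k$. Since $-k^{-1}\log p(W_k)\to H$ in probability, $k^{-1}\log M_k\to H$. This in turn implies $b^-\le e^{jH}\le b^+$.

Let $g_k:=P(X_1^j\mid X_{-k+1}^0)$ and $g:=P(X_1^j\mid X_{-\infty}^0)$, both evaluated at the realized letters. By martingale convergence, $g_k\to g>0$ almost surely. By stationarity, $Z_{k+j}/Z_k$ has the law of $b_kg_k$. Hence
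\begin{align*}
E\phi(b_kg)\le E\phi(Z_{k+j})+E\phi(Z_k)+E\phi(g/g_k)\le4\delta+o(1).
\end{align*}
It follows that $\phi(b_k/b_l)\le E\phi(b_kg)+E\phi(b_lg)\le8\delta+o(1)$ as $k,l\to\infty$, which completes \eqref{eq:b}. If $\delta=0$, then $b_k\to e^{jH}$, so $E\phi(e^{jH}g)=0$, and \eqref{eq:phi} gives $Z_k\to1$ in probability.
\end{IEEEproof}

\begin{lemma}
\label{lem:z}
Suppose that the laws of $X_0$ given the past and given the future are each almost surely uniform on $n$ letters. For $w\in\A^k$ let $z(w):=n^kp(w)$. Then $z\le1$, $z$ does not increase when a word is extended on either side, and $z(W_k)\downarrow e^{-\cE}$ almost surely, where $e^{-\infty}=0$.
\end{lemma}

\begin{IEEEproof}
Averaging the conditional laws gives $p(wa)\le p(w)/n$ and $p(aw)\le p(w)/n$ for every letter $a$, which proves the first two claims. The limit of $z(X_{-k}^k)$ is then the infimum of $z$ over all finite windows of the sequence. It is shift invariant, and so is almost surely a constant $\zeta$. By stationarity and monotonicity, $z(W_k)\downarrow\zeta$ almost surely. As $H=\log n$, we have $-E\log z(W_k)=H_k-kH$, and monotone convergence gives $\zeta=e^{-\cE}$.
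\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
Lemma \ref{lem:gini} shows that (i) implies (ii). The rest of the argument has three steps.

\emph{\underline{Step 1}: (ii) implies (iii).}
Choose $\{S_k\}$ with $\delta=0$ and apply Lemma \ref{lem:growth} with $j=1$. For almost every past, each letter of positive conditional probability has conditional probability $e^{-H}$. Thus $e^H$ is an integer $n$ and the conditional law is uniform on $n$ letters. The time-reversed source also satisfies (ii), so the same is true given the future, and Lemma \ref{lem:z} applies.

It remains to exclude $\cE=\infty$. The obstruction is akin to the one found by de Bruijn and Erd\H{o}s \cite{dBE}, that a stick broken one piece at a time cannot stay evenly divided.

Suppose that $\cE=\infty$ and let $C_k:=M_k/n^k$. By Lemma \ref{lem:growth}, $C_{k+1}/C_k\to1$ and $C_kz(W_k)\to1$ in probability. Since $z(W_k)\to0$, we have $C_k\to\infty$. Fix $n/(n+1)<\sigma<\sigma'<1$, and let $l=l(k)$ be the least $l>k$ with $C_l\ge C_k/\sigma$. Then $C_k/C_l\to\sigma$, and so
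\begin{align}
\label{eq:sigma}
z(W_l)/z(W_k)\to\sigma\quad\text{in probability.}
\end{align}

Fix $w\in\cL_k$, and call a word $w'$ that begins with $w$ \emph{heavy} if $z(w')>\frac{n}{n+1}z(w)$. By monotonicity, every prefix of a heavy word of length at least $k$ is heavy. A heavy word $w'$ has at most $n$ heavy one-letter extensions, because
\begin{align*}
\sum_{a\in\A}z(w'a)=nz(w')\le nz(w).
\end{align*}
There are therefore at most $n^{l-k}$ heavy words of length $l$. Given $W_k=w$, each such word $w'$ has probability $n^{k-l}z(w')/z(w)$. Summing over those with $z(w')\le\sigma'z(w)$ and averaging over $w$ gives
\begin{align*}
P\left(\frac{n}{n+1}<\frac{z(W_l)}{z(W_k)}\le\sigma'\right)\le\sigma'<1,
\end{align*}
which contradicts \eqref{eq:sigma}.

\emph{\underline{Step 2}: (iii) implies (i), (iv) and the final assertions.}
By Lemma \ref{lem:z}, $e^{-\cE}n^{-k}\le p(w)\le n^{-k}$ for all $w\in\cL_k$. Hence $\T=\cL_k$ when $k\epsilon\ge\cE$. Also
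\begin{align*}
|\cL_k|/n^k=E(1/z(W_k))\to e^{\cE}.
\end{align*}
Thus $p(w)\ge(1-o(1))/|\cL_k|$ uniformly on $\cL_k$, so $\TV(p,u_{\cL_k})\to0$ and $\Delta^\epsilon=0$ for every $\epsilon>0$. The extension property in (iv) follows from $p(wa),p(aw)\le p(w)/n$.

\emph{\underline{Step 3}: (iv) implies (iii).}
The sequence $|\cL_k|/n^k$ is non-decreasing and bounded, with limit $C$ say. Hence $H_k\le\log(Cn^k)$ and $\cE<\infty$. Let $B_k\subset\cL_k$ be the set of words with more than $n$ possible one-letter extensions to the right. Then
\begin{align*}
|B_k|\le|\cL_{k+1}|-n|\cL_k|=o(n^k).
\end{align*}
If $B_k$ is non-empty, conditioning on whether $W_k\in B_k$ gives
\begin{align*}
k\log n\le H_k\le\log2+p(B_k)\log|B_k|+(1-p(B_k))\log(Cn^k).
\end{align*}
So $p(B_k)\log(Cn^k/|B_k|)\le\log(2C)$, and therefore $p(B_k)\to0$.

Almost surely, a letter with positive probability given $X_{-\infty}^{-1}$ is a possible extension of $X_{-k}^{-1}$ for every $k$. There are thus almost surely at most $n$ such letters. As the conditional entropy of $X_0$ given the past is $\log n$, the conditional law is almost surely uniform on $n$ letters. Reversing time completes the proof.
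\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:example}]
The probabilities in \eqref{eq:chain} sum to one, as $t_{i+1}+d_{i+1}=\beta t_i$. Telescoping the same identity gives
\begin{align}
\label{eq:tail}
\sum_{l>i}d_l\beta^{-l}=\beta^{-i}t_i.
\end{align}
With $\mu:=\sum_{i\ge0}\beta^{-i}t_i$, it follows that $\pi(a,i)=\beta^{-i}t_i/(Q\mu)$ is a stationary law. By \eqref{eq:tail}, some $l\ge2$ has $d_l\ge1$. Then $1\in K_l$, so the chain is irreducible. It is aperiodic because $0\in K_1$.

Let $w\in\cL_k$ contain a non-blank letter, and have exactly $i$ leading and $i'$ trailing blanks. By \eqref{eq:tail}, its first $i+1$ letters have probability
\begin{align*}
\sum_{l\ge i}\frac{\beta^{-l}t_l}{Q\mu}\,\frac{d_{l+1}}{\beta t_l}=\frac{\beta^{-i}t_i}{Q\mu}.
\end{align*}
From then on the word determines the states, and the product of the transition probabilities telescopes to $\beta^{-(k-i-1)}t_{i'}$. Hence
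\begin{align}
\label{eq:word}
p(w)=\frac{\beta^{1-k}}{Q\mu}\,t_it_{i'}.
\end{align}
The all-blank word has probability $\mu^{-1}\sum_{i\ge k}\beta^{-i}t_i$. So $\beta^kp(w)$ is bounded above and away from zero on $\cL_k$, uniformly in $k$. Consequently $H=\log\beta$, and $\T=\cL_k$ for large $k$.

By the convergence theorem for Markov chains, the numbers of leading and trailing blanks of $W_k$ converge in law to independent variables, each with mass function $\beta^{-i}t_i/\mu$. The uniform law on $\cL_k$ is obtained by reweighting with the bounded function $1/(\beta^kp(w))$ and normalizing. By \eqref{eq:word}, under that law the two numbers converge to $(I,I')$. The variables $|\cL_k|\,p(U_k^\epsilon)$ are uniformly bounded and have mean one, so they converge in law to $t_It_{I'}/(Et_I)^2$. Lemma \ref{lem:gini}(a) now gives the equality in \eqref{eq:deficit}. The inequality follows from
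\begin{align*}
E|t_It_{I'}-t_Jt_{J'}|\le2\,(Et_I)\,E|t_I-t_J|\le4s\,Et_I
\quad\text{and}\quad Et_I\ge1-s.
\end{align*}

Finally, $t_i-1$ lies in $[-1/2,1/2)$ and differs by an integer from $\beta(t_{i-1}-1)+\beta$. Hence $|t_i-1|\le\beta|t_{i-1}-1|+\|\beta\|$, and by induction $|t_i-1|\le\|\beta\|(\beta^i-1)/(\beta-1)$. Each of $i=1,\ldots,r$ therefore contributes at most $\|\beta\|/\beta$ to $s$. The indices $i>r$ contribute at most $P(I>r)/2=\beta^{-r-1}/2$, which proves \eqref{eq:s}.
\end{IEEEproof}

Both lower bounds rest on the fact that a word has a whole number of extensions. With $b_k$ as in Lemma \ref{lem:growth}, let $w\in S_k$ and let $R\subset\A^j$ satisfy $wR\subset S_{k+j}$. Since $u_k(w)|R|/b_k=u_{k+j}(wR)$, the triangle inequality gives
\begin{align}
\label{eq:count}
u_k(w)\left|1-\frac{|R|}{b_k}\right|
\le|u_k(w)-p(w)|+\sum_{y\in\A^j}|p(wy)-u_{k+j}(wy)|
+\sum_{y\notin R:\;wy\in S_{k+j}}p(wy).
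\end{align}
Summed over $w\in S_k$, the first two terms on the right contribute at most $4\delta+o(1)$. The same holds for extensions to the left.

\begin{IEEEproof}[Proof of Theorem \ref{thm:order}]
For the lower bounds it suffices, by \eqref{eq:delta}, to show that $D(H)\le12\delta$ for every sequence $\{S_k\}$. This is trivial if $\delta\ge1/8$, so suppose that $\delta<1/8$ and fix $j$. In \eqref{eq:count} take $R=\{y:wy\in S_{k+j}\}$, so that the last sum is empty. As $|R|$ is an integer, summing over $w\in S_k$ gives $\|b_k\|/b_k\le4\delta+o(1)$. Hence $\|b^-\|/b^-\le4\delta$, and by \eqref{eq:b},
\begin{align*}
\frac{\|e^{jH}\|}{e^{jH}}\le\frac{\|b^-\|}{e^{jH}}+1-\frac{b^-}{e^{jH}}\le4\delta+8\delta.
\end{align*}

For the upper bound let $\beta=e^H$. If $\beta<3/2$, some power of $\beta$ lies in $[7/6,7/4]$, where $\|x\|/x\ge1/7$. Then $12D(H)>1$, and any source of entropy $H$ satisfies the bound.

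If $\beta\ge3/2$, we use the source of Lemma \ref{lem:example}. Its deficit is at most $\min\{1,2s/(1-s)\}\le3s$, so it suffices to prove that $s\le4D(H)$. If $\beta$ is an integer, then $s=0$. Otherwise let $n\ge2$ be an integer nearest to $\beta$, let $x:=n/\beta$, and let $r\ge1$ be the largest integer with $|\beta^r-n^r|\le1/2$. Then $4/5\le x^r\le4/3$, and both $|1-x|$ and $|1-x^r|$ are at most $D(H)$. Therefore
\begin{align*}
\frac{r\|\beta\|}{\beta}&=r|1-x|\le\frac54|1-x^r|\le\frac54D(H),\\
\frac12\beta^{-r-1}&<|1-x^{r+1}|\le|1-x^r|+x^r|1-x|\le\frac73D(H).
\end{align*}
Inequality \eqref{eq:s} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
Let $\ell:=\log_n(1/|\eta|)$. For the upper bound, apply Lemma \ref{lem:example} with $\beta=ne^\eta$ and $r=\lceil\ell\rceil$. As $\eta\to0$, we have $\|\beta\|/\beta\sim|\eta|$ and $\beta^{-r}=O(|\eta|)$. Thus $s\le(1+o(1))|\eta|\ell$, and \eqref{eq:deficit} gives the required bound.

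For the lower bound, put
\begin{align*}
j:=\lfloor\ell-2\log_n\ell\rfloor,\qquad N:=n^j,\qquad\kappa:=100/\ell,
\end{align*}
so that $N|\eta|\le\ell^{-2}$. Take any source of entropy $\log n+\eta$ and any $\epsilon>0$. We show that, once $|\eta|$ is below a threshold depending only on $n$,
\begin{align}
\label{eq:goal}
\Delta^\epsilon\ge2j|\eta|(1-\kappa)^2.
\end{align}
This suffices, as $j\sim\ell$ and $\kappa\to0$.

We may assume that $\kappa\le1/2$ and $\Delta^\epsilon\le3|\eta|\ell$. With $S_k=\T$, \eqref{eq:delta} then gives $N\delta\le3/\ell$. As $e^{jH}=Ne^{j\eta}$, \eqref{eq:b} shows that $|b^\pm-N|=O(Nj|\eta|+N\delta)=O(1/\ell)$, with absolute constants. For $|\eta|$ small, therefore,
\begin{align}
\label{eq:N}
|b_k-N|\le1/2\quad\text{for all large }k.
\end{align}
From here on $\eta$ and the source are fixed, and $o(1)$ refers to $k\to\infty$. Step 1 shows that the left and right extensions of most typical words can be combined freely. Step 2 shows that there are usually exactly $N$ of each. Step 3 bounds the deficit in terms of the remaining words.

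\emph{\underline{Step 1}.}
Write a word of length $k+2j$ as $xwy$ with $x,y\in\A^j$. Define the probability distribution $\tilde p(xwy):=p(xw)p(wy)/p(w)$, supported on $w\in\cL_k$. The relative entropy of $p$ with respect to $\tilde p$ is $2H_{k+j}-H_k-H_{k+2j}$, which tends to zero. By Pinsker's inequality, $\TV(p,\tilde p)\to0$.

Let $\Omega_k$ be the set of $xwy$ for which $w$, $xw$, $wy$ and $xwy$ all lie in the typical sets of their lengths. By stationarity $p(\Omega_k)\to1$, so there are positive $\tau_k\to0$ with $1-\tilde p(\Omega_k)\le\tau_k^3$. For $w\in\cL_k$ define
\begin{align*}
L(w):=\{x:p(xw)\ge\tau_kp(w)\},\qquad
R(w):=\{y:p(wy)\ge\tau_kp(w)\}.
\end{align*}
Given $w$, each of these sets misses conditional probability at most $|\A|^j\tau_k$. In particular, both are non-empty for large $k$.

Call $w$ \emph{good} if $L(w)\,w\,R(w)\subset\Omega_k$. A possible word that is not good contributes at least $\tau_k^2p(w)$ to $1-\tilde p(\Omega_k)$. Hence the good words have total probability at least $1-\tau_k$. For large $k$, a good word lies in $S_k$ and satisfies $L(w)w\subset S_{k+j}$ and $wR(w)\subset S_{k+j}$.

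\emph{\underline{Step 2}.}
Call $w$ \emph{regular} if it is good and $|L(w)|=|R(w)|=N$. Define
\begin{align*}
A_k&:=S_k\setminus\{w:w\text{ regular}\},&\alpha_k&:=u_k(A_k),\\
A_k'&:=S_{k+2j}\setminus\bigcup_{w\text{ regular}}L(w)\,w\,R(w),&\alpha_k'&:=u_{k+2j}(A_k').
\end{align*}
Since $p(S_k)\to1$, and $L(w)$ and $R(w)$ miss vanishing conditional probability,
\begin{align}
\label{eq:mass}
p(A_k')=p(A_k)+o(1).
\end{align}

Sum \eqref{eq:count} over the good words, with $R=R(w)$. The last term contributes at most $|\A|^j\tau_k$, so the total is at most $4\delta+o(1)$. By \eqref{eq:N}, if $|R(w)|\ne N$ then $\big|1-|R(w)|/b_k\big|\ge1/(3N)$. The good words with $|R(w)|\ne N$ therefore have $u_k$-mass at most $12N\delta+o(1)$, and the same is true for $L(w)$. The words that are not good have $u_k$-mass at most $\delta+o(1)$.

Thus $\alpha_k\le25N\delta+o(1)$, and \eqref{eq:mass} gives $\alpha_k'\le\alpha_k+2\delta+o(1)$. As $27N\delta\le81/\ell$, both $\alpha_k$ and $\alpha_k'$ are at most $\kappa$ for large $k$.

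\emph{\underline{Step 3}.}
Each regular word accounts for exactly $N^2$ words of $S_{k+2j}$. Hence $M_{k+2j}(1-\alpha_k')=N^2M_k(1-\alpha_k)$, and
\begin{align*}
c_k:=\log\frac{M_{k+2j}}{N^2M_k}=\log\frac{1-\alpha_k}{1-\alpha_k'}.
\end{align*}
Since $\log M_k=kH+o(k)$, telescoping the first expression gives
\begin{align}
\label{eq:cesaro}
\lim_{m\to\infty}\frac1m\sum_{k\le m}c_k=2jH-2\log N=2j\eta,
\end{align}
where the sum starts at any fixed sufficiently large $k$.

Let $\lambda_k^+$ and $\lambda_k^-$ be the maxima of $q_k(A)-u_k(A)$ and of $u_k(A)-q_k(A)$, respectively, over $A\subset S_k$ with $u_k(A)\le\kappa$. Both lie in $[0,1]$. By \eqref{eq:mass},
\begin{align*}
\alpha_k'-\alpha_k=\left(u_{k+2j}(A_k')-q_{k+2j}(A_k')\right)+\left(q_k(A_k)-u_k(A_k)\right)+o(1).
\end{align*}
By the mean value theorem, $c_k=(\alpha_k'-\alpha_k)/(1-\xi_k)$ for some $\xi_k\in[0,\kappa]$. Consequently
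\begin{align*}
-\lambda_k^--\lambda_{k+2j}^+-o(1)\le(1-\kappa)c_k\le\lambda_k^++\lambda_{k+2j}^-+o(1).
\end{align*}
Average over $k$, using the right inequality if $\eta>0$ and the left one if $\eta<0$. The shift of index by $2j$ has no effect in the limit. From \eqref{eq:cesaro}, Lemma \ref{lem:gini}(c) and \eqref{eq:delta}, we obtain
\begin{align*}
2j|\eta|(1-\kappa)\le\limsup_{k\to\infty}\,(\lambda_k^++\lambda_k^-)\le\frac{\Delta^\epsilon}{1-\kappa},
\end{align*}
which is \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:recode}]
The $m$th absolute regularity coefficient of a stationary process is the total variation distance between the joint law of $(X_{-\infty}^0,X_m^\infty)$ and the product of its marginals. The process is \emph{absolutely regular} if these coefficients tend to zero. We use three published results.
\begin{itemize}
\item If the coefficients of a stationary ergodic process have limit less than one, then there is a finite partition into $\nu$ events, cyclically permuted by the shift, conditioned on each of which the process of consecutive $\nu$-blocks is absolutely regular \cite{Berbee}, \cite[Section 4]{Bradley}.
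\item An absolutely regular stationary process on a finite alphabet is isomorphic to every i.i.d.\ source with the same entropy \cite{FO,Ornstein}.
\item A stationary, irreducible, aperiodic Markov chain on a countable state space is absolutely regular \cite[Theorem 3.2]{Bradley}.
\end{itemize}

(a) The product of a uniform i.i.d.\ source and a cyclic rotation is a source whose possible words of each length are equally likely, so its deficit is zero. Conversely, suppose that a source has zero deficit. By Theorem \ref{thm:exact} and Lemma \ref{lem:z}, any possible words $w,w'$ satisfy $z(ww')\le z(w)\le e^{\cE}z(w)z(w')$, that is,
\begin{align*}
p(ww')\le e^{\cE}p(w)p(w').
\end{align*}
The absolute regularity coefficients are therefore at most $1-e^{-\cE}<1$. By the first two results, there is a cyclic partition into $\nu$ events, on each of which the $\nu$th power of the shift is isomorphic to the uniform i.i.d.\ source on $n^\nu$ letters. These data determine the shift up to isomorphism. They are shared by the product of the uniform i.i.d.\ source on $n$ letters with the rotation on $\nu$ points.

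(b) The lower bounds hold for all sources of entropy $H$. If $e^H<3/2$, the upper bound of Theorem \ref{thm:order} is met by the i.i.d.\ source itself. Otherwise the source of Lemma \ref{lem:example} is absolutely regular by the third result, and so by the second it is a recoding of the given i.i.d.\ source.
\end{IEEEproof}

\end{document}
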